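\documentclass{amsart}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\newtheorem*{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}

\begin{document}

\title[]{Synchronization in Dense Kuramoto Networks\\ by Doubling the Angles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $G$ be a graph on $n$ vertices with adjacency matrix $(a_{jk})_{j,k=1}^n$. Lu \& Steinerberger proved that all local maxima of
$$ f(\theta_1, \dots, \theta_n) = \sum_{j,k=1}^{n} a_{jk} \cos(\theta_j - \theta_k)$$
are global once every degree is at least $0.7889(n-1)$. We give a self-contained proof of less than a page, with no case distinctions and no parameters to choose. It compares the Dirichlet energy of the points $e^{i\theta_j}$ with that of their squares. The same argument reaches the constant $0.75$ of Kassabov, Strogatz \& Townsend.
\end{abstract}
\maketitle

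\section{Introduction}
Let $G=(V,E)$ be a simple graph on $V = \{1, \dots, n\}$ with adjacency matrix $(a_{jk})_{j,k=1}^{n}$, and assign an angle $\theta_j \in \mathbb{T} = \mathbb{R}/2\pi\mathbb{Z}$ to each vertex. The function
\begin{equation} \label{main}
 f(\theta_1, \dots, \theta_n) = \sum_{j,k=1}^{n} a_{jk} \cos(\theta_j - \theta_k) = 2 \sum_{\{j,k\} \in E} \cos(\theta_j - \theta_k)
\end{equation}
measures how well neighbors agree, and it is largest when all angles coincide. The Kuramoto model of identical oscillators,
$$ \frac{d\theta_j}{dt} = \sum_{k=1}^{n} a_{jk} \sin(\theta_k - \theta_j),$$
is gradient ascent for $f/2$. Any other local maximum is thus a place where the oscillators can get stuck, which leads to the following
\begin{quote}
\textbf{Question.} For which $\mu$ does minimum degree at least $\mu(n-1)$ force every local maximum of $f$ to be global?
\end{quote}

Taylor \cite{taylor} showed that $\mu = 0.9395$ is enough. The constant was lowered to $0.7929$ by Ling, Xu \& Bandeira \cite{ling}, to $0.7889$ by Lu \& Steinerberger \cite{lu} and to $0.75$ by Kassabov, Strogatz \& Townsend \cite{kst}. Much longer arguments go further. Lepsveridze \& Zhang \cite{lz} reached $0.75 - \eta$ for some $\eta > 0$, and recent preprints of Huang \cite{huang} and O'Keeffe \cite{okeeffe} identify the threshold as $0.6929\dots$

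Two routes to the theorem of Lu \& Steinerberger are known. The first estimates the order parameter $\sum_j e^{i\theta_j}$, uses the estimate to confine the individual angles to arcs, and then shows that confined angles are equal. In \cite{lu} this takes a division into good vertices and outliers, two tuned parameters and a numerical check. In \cite{kst} it takes a second order parameter and an optimized tangent line bound (see \cite[\S 2]{lz} for a streamlined variant). The second route is due to McRae \cite[\S 3.4.3]{mcrae}. He combines standard bounds on the Laplacian eigenvalues of a dense graph with the criterion $\lambda_n < 2\lambda_2$. That deduction is short, and the work lies in the criterion, which is a case of a theorem of Rakoto Endor \& Waldspurger \cite{rw} on low-rank factorizations of semidefinite programs, extended and reproved in \cite{mcrae}.

We give a direct proof of the theorem of \cite{lu}, in the stronger form found in \cite{kst}.

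\begin{theorem}
Suppose that every vertex of $G$ has degree greater than $3n/4 - 1$. Then $\theta_1 = \dots = \theta_n$ at every local maximum of \eqref{main}. In particular, if all degrees are at least $0.7889(n-1)$, then every local maximum of $f$ is global.
\end{theorem}

The second assertion follows from the first because $0.7889(n-1) \geq 3(n-1)/4 > 3n/4 - 1$. Local maxima are not assumed to be strict.

The idea is to use that points on the circle can be multiplied. Center the vector $z = (e^{i\theta_j})_{j=1}^n$ and multiply the result entrywise by $z$. This multiplication preserves the norm, but at a local maximum it at least doubles the Dirichlet energy. A dense graph has no room for such a factor of $2$.

The closest earlier work is \cite{mcrae, rw}: comparing the two ends of the Laplacian spectrum after removing the mean is their strategy, and the graph estimates \eqref{graph} below are the classical ones \cite{fiedler} used in \cite{mcrae}. The inequality in our Proposition is a rewriting of one from \cite{ling}, and the doubled angles appear through their mean in \cite{kst}. What we add is the reading of the first order condition as orthogonality of $z$ and $z^2$, together with the multiplication by $z$. These take the place of the general theorem in the second route, and of all the estimates on order parameters and arcs in the first. None of the cited results is assumed.

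\section{Proof}
\subsection{Ingredients.} Vectors in $\mathbb{C}^n$ are multiplied entrywise, and $\|u\|^2 = \sum_j |u_j|^2$. The Dirichlet form and the Dirichlet energy of $G$ are
$$ Q(u,v) = \sum_{\{j,k\} \in E} (u_j - u_k) \overline{(v_j - v_k)} \qquad \mbox{and} \qquad Q(u) = Q(u,u).$$
The first ingredient is valid on every graph.

\begin{proposition}
If $\theta$ is a local maximum of \eqref{main} and $z_j = e^{i\theta_j}$, then
$$ Q(z^2, z) = 0 \qquad \mbox{and} \qquad Q(z^2) \geq 2\, Q(z).$$
\end{proposition}

\begin{proof}
For $x \in \mathbb{R}^n$, the first and second derivative tests for $t \mapsto f(\theta + tx)$ at $t=0$ say that
\begin{equation} \label{tests}
\sum_{\{j,k\} \in E} \sin(\theta_j - \theta_k) (x_j - x_k) = 0, \qquad \sum_{\{j,k\} \in E} \cos(\theta_j - \theta_k) |x_j - x_k|^2 \geq 0.
\end{equation}
Both extend to $x \in \mathbb{C}^n$ by treating real and imaginary parts separately, so we may take $x = z$. Now $z_j^2 - z_k^2 = (z_j + z_k)(z_j - z_k)$, while
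$$ (z_j + z_k)\overline{(z_j - z_k)} = -2i \sin(\theta_j - \theta_k) \qquad \mbox{and} \qquad |z_j + z_k|^2 = 2 + 2\cos(\theta_j - \theta_k).$$
Therefore
\begin{align*}
Q(z^2, z) &= -2i \sum_{\{j,k\} \in E} \sin(\theta_j - \theta_k)(z_j - z_k) = 0,\\
Q(z^2) - 2\,Q(z) &= 2 \sum_{\{j,k\} \in E} \cos(\theta_j - \theta_k) |z_j - z_k|^2 \geq 0. \qedhere
\end{align*}
\end{proof}

The second ingredient compares $G$ with the complete graph. If each vertex is non-adjacent to at most $d$ other vertices, then
\begin{equation} \label{graph}
\begin{aligned}
Q(u) &\leq n \|u\|^2 && \mbox{for all } u \in \mathbb{C}^n,\\
Q(u) &\geq (n - 2d) \|u\|^2 && \mbox{whenever } u_1 + \dots + u_n = 0.
\end{aligned}
\end{equation}
Indeed, $Q(u)$ is obtained from
$$ \sum_{j<k} |u_j - u_k|^2 = n\|u\|^2 - |u_1 + \dots + u_n|^2$$
by deleting the terms that belong to non-edges. Each such term lies between $0$ and $2|u_j|^2 + 2|u_k|^2$, so their total lies between $0$ and $2d\|u\|^2$.

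\subsection{The Proof}
\begin{proof}[Proof of the Theorem]
By the degree assumption, \eqref{graph} holds with some $d < n/4$. Let $\theta$ be a local maximum and set
$$ z_j = e^{i\theta_j}, \qquad m = \frac{z_1 + \dots + z_n}{n}, \qquad w_j = z_j - m.$$
The entries of $w$ sum to zero, and $Q(w) = Q(z)$. Since $zw = z^2 - mz$, the two parts of the Proposition give
\begin{equation} \label{double}
Q(zw) = Q(z^2) + |m|^2 Q(z) \geq 2\,Q(w).
\end{equation}
On the other hand, $\|zw\| = \|w\|$ because $|z_j| = 1$. Hence, by \eqref{graph},
$$ n \|w\|^2 \geq Q(zw) \geq 2\, Q(w) \geq (2n - 4d) \|w\|^2.$$
As $2n - 4d > n$, this forces $w = 0$. All the $z_j$ are thus equal, every cosine in \eqref{main} is $1$, and the maximum is global.
\end{proof}

\textbf{Remarks.} (1) Inequality \eqref{double} holds on every graph. If $G$ is connected and $0 < \lambda_2 \leq \dots \leq \lambda_n$ are its nonzero Laplacian eigenvalues, it gives $\lambda_n \|w\|^2 \geq 2\lambda_2\|w\|^2$. This reproves the criterion $\lambda_n < 2\lambda_2$ of \cite{rw} for the circle. Multiplication by $z$ also preserves $\sum_j \deg(j) |u_j|^2$, so taking $m$ to be the degree-weighted mean gives the version for the normalized Laplacian in \cite{mcrae}.

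(2) We used only \eqref{tests}, and for such arguments the degree condition is known to be optimal \cite{kst, townsend}. Place $n/4$ vertices at each of $1, i, -1, -i$ and join all pairs that are not antipodal. Every degree equals $3n/4 - 1$, and this unsynchronized configuration satisfies \eqref{tests}.

\end{document}
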